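# ON THE CHAIN OF LE CAM–SCHWARTZ UNIFORM STRUCTURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $U_n$ be the uniform structure induced on a family of probability measures by the maps $P\mapsto P^n(A)$, and call $n$ a *jump* of the family if $U_n\ne U_{n+1}$. We prove that every set of positive integers is the set of jumps of some countable family of finitely supported measures that is uniformly consistently estimable in $L_1$. In particular, $U_1=U_2$ does not imply $U_2=U_3$. A convex family has no jumps if it is uniformly dominated, and otherwise jumps at every $n$. The nonsingular normal family and the family of log-concave densities on $\mathbb R^d$ jump exactly at $1,\dots,d$.

## 1. Introduction, notation and definitions

Let $\mathscr M$ be a nonempty family of probability measures on $(\mathscr X,\mathscr A)$. We write $P^n$ for the product measure, $Pf$ for an integral, and $|\cdot|$ for the maximum norm of $\mathbb R^r$. A *kernel of degree $n$* is a measurable map $f:\mathscr X^n\to[-1,1]^r$ with $r$ finite. The vicinities
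$$\{(P,Q):|P^nf-Q^nf|<\delta\},$$
with $f$ of degree $n$ and $\delta>0$, define a uniform structure $U_n$ on $\mathscr M$. These structures increase with $n$. Their union is denoted by $U$.

Le Cam and Schwartz [**1960**] proved that a bounded real parameter has uniformly consistent estimates if and only if it is $U$-uniformly continuous. Yatracos [**1985**] showed that the identity from $(\mathscr M,U)$ to $L_1$ is uniformly continuous exactly when $\mathscr M$ is $L_1$-totally bounded. His proof and his minimum distance estimate then need only $U_1$. He also observed that there are uniformly estimable families outside this case, such as those of Hoeffding and Wolfowitz [**1958**].

We ask what the rest of the chain does. Let $C_n$ be the algebra of bounded $U_n$-uniformly continuous real functions on $\mathscr M$. By the Stone–Weierstrass theorem, these are the uniform limits of polynomials in the means of bounded U-statistics of degree $n$. So $C_n$ consists of the parameters that can be recovered, to any accuracy, from finitely many such means. *If degree $n+1$ recovers nothing more than degree $n$, is degree $n$ enough for every estimable parameter?*

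DEFINITION. The *jump set* of $\mathscr M$ is $J(\mathscr M)=\{n\ge1:U_n\ne U_{n+1}\}$.

DEFINITION. $\mathscr M$ is *uniformly dominated* by a probability $\mu$ if $\sup_{P\in\mathscr M}P(A)\to0$ as $\mu(A)\to0$. It is *$L_1$-estimable* if there are $\mathscr M$-valued estimates from i.i.d. samples that converge to $P$ in $L_1$, in probability, uniformly on $\mathscr M$.

The identity $P^{n+2}f=\int P^{n+1}f(x,\cdot)\,P(dx)$ suggests a positive answer by induction. In §2 we find that the answer is indeed positive for convex families and for affine images of a uniformly dominated family of densities. In §3 we show that it fails in general, and as badly as possible: $J(\mathscr M)$ can be any set, even when $\mathscr M$ is countable and $L_1$-estimable.

The earlier results known to us concern two extremes. Uniform domination reduces $U$ to $U_1$; see Le Cam and Schwartz [**1960**, Proposition 1] and Ermakov [**2014**, §4.1]. Ermakov also records Peres's observation that $P\mapsto P^2$ need not be setwise continuous. For unit balls of Banach spaces, the closed algebras generated by polynomials of degree at most $n$ were studied by Hájek [**1998**], D'Alessandro and Hájek [**2014**], and D'Alessandro, Hájek and Johanis [**2015**]. On $\ell_p$ and many other spaces they increase strictly from some degree on. When $\mathscr X$ is countable, our $C_n$ are these algebras for a subset of $\ell_1$. We know of no earlier determination of the possible patterns on such subsets.

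We use two facts without comment. First, $U_m\subset U_n$ if and only if every function $P\mapsto P^m(A)$ belongs to $C_n$. Second, $\phi\notin C_n$ if, for some $\varepsilon>0$, every kernel $f$ of degree $n$ admits pairs $P,Q$ with $|\phi(P)-\phi(Q)|\ge\varepsilon$ and $|P^nf-Q^nf|$ arbitrarily small.

## 2. A note on convex and affine families

We need the reduction to $U_1$ in a form that is uniform in the event. The argument is the weak regularity lemma of Frieze and Kannan [**1999**].

LEMMA 1. *Let $\mathscr M_0$ be uniformly dominated, $m\ge1$ and $\varepsilon>0$. There are an integer $L$ and a finite set $\mathscr F$ of polynomials such that, for every $A\in\mathscr A^m$, some $F\in\mathscr F$ and some measurable partition $B_1,\dots,B_L$ of $\mathscr X$ satisfy*
$$|P^m(A)-F(P(B_1),\dots,P(B_L))|\le\varepsilon\qquad(P\in\mathscr M_0).$$
*In particular $U_1=U$ on $\mathscr M_0$.*

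PROOF. Choose $K$ so that truncating $dP/d\mu$ at $K$ removes mass at most $\varepsilon/(3m)$ from each $P$. Put $\delta=\varepsilon/(3K^m)$.

Given a finite partition of $\mathscr X$, let $h$ be the conditional expectation of $1_A$ on the product partition, under $\mu^m$. If $|\int_D(1_A-h)\,d\mu^m|>\delta$ for a box $D=D_1\times\dots\times D_m$, then refining the partition by the $D_i$ raises $\int h^2d\mu^m$ by more than $\delta^2$. After at most $\delta^{-2}$ refinements there is no such box.

The bound $\delta$ passes from boxes to products of $[0,1]$-valued functions. Hence $|P^m(A)-P^mh|\le\varepsilon/3+K^m\delta$. Finally, $P^mh$ is a form in the $P(B_j)$, with one coefficient in $[0,1]$ for each product cell. Round these coefficients to multiples of $\varepsilon/3$. Q.E.D.

The next lemma is an analytic form of the secret sharing scheme of Shamir [**1979**]. Let $q>n$ be prime. For a polynomial $g$ of degree at most $n$ over $\mathbb F_q$, let $S_g$ be the uniform distribution on its graph in $\mathbb F_q^2$.

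LEMMA 2. *Let $g$ be uniformly distributed, $\sigma=E\,S_g^n$ and $p=2+1/n$. For every real function $h$ on $(\mathbb F_q^2)^n$,*
$$E|S_g^nh-\sigma h|^p\le nq^{-1/2}\|h\|_{L_2(\sigma)}^p .$$

PROOF. We may assume $\sigma h=0$. Compose the operator $h\mapsto(S_g^nh)_g$ with its adjoint. The result is the following Markov operator on polynomials: choose $t_1,\dots,t_n$ independently and uniformly in $\mathbb F_q$, and add to $g$ a uniformly chosen polynomial of degree at most $n$ vanishing at these points.

The characters $\exp(2\pi i\Lambda(g)/q)$, with $\Lambda$ linear, are eigenfunctions. The eigenvalue is the probability that $\Lambda$ annihilates all polynomials that could be added. For $\Lambda\ne0$, the value of $\Lambda$ at $\prod_j(X-t_j)$ is a nonzero polynomial of degree at most $n$ in $t_1,\dots,t_n$. By the Schwartz–Zippel lemma it vanishes with probability at most $n/q$. Therefore
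$$E(S_g^nh)^2\le(n/q)\|h\|^2_{L_2(\sigma)}.$$

A tuple in the support of $S_g^n$ has $S_g^n$-mass $q^{-n}$ and $\sigma$-mass at least $q^{-2n}$. Thus $|S_g^nh|\le q^{n/2}\|h\|_{L_2(\sigma)}$. Multiply the first bound by the $(1/n)$th power of the second. Q.E.D.

THEOREM 1. *For a convex family $\mathscr M$ the following are equivalent.*

(A) *$U_n=U_{n+1}$ for some $n\ge1$.*

(B) *$U_1=U$.*

(C) *$\mathscr M$ is uniformly dominated.*

PROOF. Lemma 1 gives (C) $\Rightarrow$ (B), and (B) $\Rightarrow$ (A) is trivial. Suppose (C) fails, and fix $n$.

A uniformly countably additive family of probabilities is uniformly dominated (Dunford and Schwartz [**1958**, IV.9.1–2]). So there are $a>0$, disjoint sets $E_i$ and $P_i\in\mathscr M$ with $P_i(E_i)\ge a$. Put $\eta=a^{n+1}/(4n+4)$. The lemma of Rosenthal [**1970**] gives a subsequence along which
$$P_i\Big(\bigcup_{j\ne i}E_j\Big)\le\eta\quad\text{for every }i.$$

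Index this subsequence by the disjoint union of the planes $\mathbb F_q^2$, $q>n$. Then $Q_g=\int P_z\,S_g(dz)$ belongs to $\mathscr M$. Divide each $\mathbb F_q$ into two parts as equally as possible, and call $g$ positive or negative according to the part containing $g(0)$.

Let $A$ be the union of the boxes $E_{z_0}\times\dots\times E_{z_n}$ for which the $z_j$ lie in one plane, have distinct abscissae, and have a positive interpolating polynomial. For positive $g$ and large $q$,
$$Q_g^{n+1}(A)\ge a^{n+1}\prod_{j=1}^n(1-j/q)\ge a^{n+1}/2 .$$
For negative $g$, every point of $A$ has a coordinate in some $E_z$ with $z$ off the graph of $g$. Hence $Q_g^{n+1}(A)\le(n+1)\eta=a^{n+1}/4$.

If $f$ is a kernel of degree $n$, then $Q_g^nf=S_g^nh$ with $h(z)=(P_{z_1}\otimes\dots\otimes P_{z_n})f$. By Lemma 2, as $q\to\infty$, all but a vanishing fraction of the $g$ give values within $o(1)$ of $\sigma h$. Both signs occur among them. So $P\mapsto P^{n+1}(A)$ is not in $C_n$. Q.E.D.

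THEOREM 2. *Let $\mathscr M_0$ be a nonempty family on $\mathbb R^d$, uniformly dominated by the standard normal law $\mu$. Let $\mathscr M=G\mathscr M_0$ be the family of its images under the group $G$ of invertible affine maps. Then $J(\mathscr M)=\{1,\dots,d\}$.*

PROOF. We first show $U=U_{d+1}$, using three observations.

(a) Suppose $\mathscr N$ is uniformly dominated by $\mu$ and $K\subset G$ is compact. Then $K\mathscr N$ is uniformly dominated by $\mu$, because the normal laws in $K\mu$ form an $L_1$-compact set.

(b) For almost every $x=(x_0,\dots,x_d)$ there is a unique $\alpha(x)\in G$ taking $0,e_1,\dots,e_d$ to $x_0,\dots,x_d$, and $\alpha(\gamma x)=\gamma\alpha(x)$. Truncating densities shows that the laws of $\alpha$ under $P^{d+1}$, $P\in\mathscr N$, are uniformly tight in $G$.

(c) Take a compact neighborhood $V$ of the identity and a maximal set $\Gamma\subset G$ with the sets $\gamma V$ disjoint. Then $\Gamma$ is countable and $G=\Gamma VV^{-1}$. If $K$ is compact and $\gamma K$ meets $\gamma'K$, then $\gamma'V\subset\gamma KK^{-1}V$. Left Haar measure bounds the number of such $\gamma'\in\Gamma$, independently of $\gamma$. Hence $\Gamma$ has a finite coloring in which the sets $\gamma K$ of any one color are disjoint.

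Put $\mathscr M_1=VV^{-1}\mathscr M_0$, so that $\mathscr M=\Gamma\mathscr M_1$. Choose a compact $K_1$ with $P^{d+1}(\alpha\in K_1)\ge3/4$ on $\mathscr M_1$, and put $\mathscr M_2=K_1K_1^{-1}\mathscr M_1\supset\mathscr M_1$.

Fix $A\in\mathscr A^m$ and $\varepsilon>0$. Lemma 1, applied to $\mathscr M_2$ and the sets $\gamma^{-1}A$, gives polynomials $F_\gamma\in\mathscr F$ and partitions $(B_{\gamma,j})_{j\le L}$ for $\gamma\in\Gamma$. Choose $0<\eta<1/4$ so that each member of $\mathscr F$ varies by at most $\varepsilon$ between points of $[0,1]^L$ at distance at most $3\eta$. Choose a compact $K_2$ with $P^{d+1}(\alpha\in K_2)\ge1-\eta$ on $\mathscr M_2$.

Color $\Gamma$ as in (c) for $K_2$, and refine the coloring so that $F_\gamma$ depends only on the color. For each color class $\kappa$ define
$$D_\kappa=\bigcup_{\gamma\in\kappa}\{\alpha\in\gamma K_1\},\qquad
D_{\kappa,j}=\bigcup_{\gamma\in\kappa}\{\alpha\in\gamma K_2,\ x_0\in\gamma B_{\gamma,j}\}.$$
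By disjointness,
$$|(\gamma R)^{d+1}(D_{\kappa,j})-R(B_{\gamma,j})|\le\eta\qquad(\gamma\in\kappa,\ R\in\mathscr M_2).\tag{1}$$

Let $P,Q\in\mathscr M$ be such that $P^{d+1}$ and $Q^{d+1}$ agree within $\eta$ on these finitely many sets. Say $P\in\gamma\mathscr M_1$ with $\gamma\in\kappa$, and $Q\in\gamma'\mathscr M_1$. Then $Q^{d+1}(D_\kappa)>1/2$ and $Q^{d+1}(\alpha\in\gamma'K_1)\ge3/4$. So $\gamma'K_1$ meets $\gamma''K_1$ for some $\gamma''\in\kappa$, and therefore $Q\in\gamma''\mathscr M_2$. Since $F_\gamma=F_{\gamma''}$, (1) gives $|P^m(A)-Q^m(A)|\le3\varepsilon$. This proves $U=U_{d+1}$.

Now let $1\le k\le d$, and let $Z$ have a law in $\mathscr M_0$. For $w\in\mathbb R^k$ and $u>0$, let $P_{w,u}\in\mathscr M$ be the law obtained by replacing the coordinate $Z_k$ with
$$w_0+w_1Z_1+\dots+w_{k-1}Z_{k-1}+uZ_k .$$
In a sample of size $k$, the $k$th coordinates form a vector $Ww+u\xi$. Here $W$ is an almost surely invertible matrix, and neither $W$, $\xi$ nor the remaining coordinates depend on $(w,u)$.

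By continuity of translation in $L_1$, Fubini's theorem and dominated convergence, the function $w\mapsto P^k_{w,u}f$ converges in $L_1([0,1]^k)$ as $u\to0$, for every kernel $f$ of degree $k$. Thus, if $u,u'$ are small enough, some $w$ makes $|P^k_{w,u}f-P^k_{w,u'}f|$ as small as we please.

Project $k+1$ observations onto the first $k$ coordinates, and let $v$ be the volume of the resulting simplex. Under $P_{w,u}^{k+1}$ it has the law of $uv_0$, with $v_0>0$ almost surely. Choose $t>0$ with $Ev_0^{it}\ne0$. Then
$$P_{w,u}^{k+1}\cos(t\log v)=\operatorname{Re}(u^{it}Ev_0^{it}),$$
which does not depend on $w$ and has no limit as $u\to0$. So this element of $C_{k+1}$ is not in $C_k$. Q.E.D.

REMARK. Taking $\mathscr M_0=\{\mu\}$ gives the nonsingular normal family. Taking the log-concave densities with mean zero and identity covariance gives all log-concave densities. This choice is allowed because these densities have a common integrable envelope; see Kim and Samworth [**2016**]. In both families degree $d+1$ suffices for every bounded uniformly estimable real parameter, and degree $d$ does not.

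## 3. The main result

Fix $n\ge1$ and keep $p=2+1/n$. We first construct a family whose only jump is $n$, by alternating two ways of adding a component to an experiment. One makes the existing parameter readable from $n+1$ observations. The other makes every existing probability of degree $n$ a polynomial in an ordinary mean. Each introduces new parameters, so both have to be repeated. The main task is to show that one binary parameter remains inaccessible at degree $n$.

The second operation uses priors with matching moments, a device familiar from Lepski, Nemirovski and Spokoiny [**1999**]. Let $T$ be the Chebyshev polynomial of degree $2n+1$. Choose $0<c<1$ with $((1+c)/(1-c))^n\le4/3$. For $v\in[-1,1]$ let $\mu_v$ be the law of
$$b=c\cos\frac{\arccos v+2\pi j}{2n+1},\qquad j\text{ uniform on }\{0,\dots,2n\}.$$
Then $v\mapsto\mu_v$ is weakly continuous, and
$$T(b/c)=v\qquad\mu_v\text{-almost surely}.\tag{2}$$
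The moments of $\mu_v$ of order at most $2n$ do not depend on $v$. Indeed, averaging a trigonometric polynomial of degree at most $2n$ over $2n+1$ equally spaced angles gives its constant term.

Let $B_b$ be the law on $\{-1,1\}$ with mean $b$, and put $\Omega=\{-1,1\}^n$. The measure $\lambda=\int B_b^n\,\mu_v(db)$ on $\Omega$ does not depend on $v$. By the choice of $c$,
$$|dB_b^n/d\lambda-1|\le1/3\qquad(|b|\le c).$$

For a finite set $I$ and $b=(b_i)_{i\in I}$, put $B_b=\bigotimes_iB_{b_i}$ and regard $B_b^n$ as a measure on $\Omega^I$. For a real function $H$ on $\Omega^I$, let $H=\sum_{S\subset I}H_S$ be its Hoeffding decomposition in $L_2(\lambda^I)$. Let $E_i$ denote integration of the $i$th coordinate against $\lambda$. Define
$$N(H)^2=\sum_S2^{-|S|}\|H_S\|_2^2,\qquad N_i(H)=N(H-E_iH).$$
Each $N_i$ is a seminorm, and
$$N(H)\le\|H\|_2,\qquad\sum_iN_i(H)^2=\sum_S|S|2^{-|S|}\|H_S\|_2^2\le\|H\|_2^2.\tag{3}$$

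The next two lemmas adapt the hypercontractive inequality of Bonami [**1970**] and the Lindeberg argument of Mossel, O'Donnell and Oleszkiewicz [**2010**].

LEMMA 3. *If the $b_i$ are independent with laws $\mu_{v_i}$, then $(E|B_b^nH|^4)^{1/4}\le N(H)$.*

PROOF. For one coordinate write $H=a+h$ with $\lambda h=0$. The variable $W=B_b^nh$ has mean zero and $|W|\le\|h\|_2/3$. Hence
$$E(a+W)^4\le a^4+8a^2EW^2+3EW^4\le\big(a^2+\tfrac12\|h\|_2^2\big)^2 .$$

In general, fix $i$, put $H'=E_iH$ and $H''=H-H'$, and let $b'$ denote the coordinates other than $b_i$. Apply the one-coordinate bound conditionally on $b'$. Minkowski's inequality gives
$$\|B_b^nH\|_4^2\le\|B_{b'}^nH'\|_4^2+\tfrac12\int\|B_{b'}^nH''(\cdot,\omega)\|_4^2\,\lambda(d\omega).$$
By induction on $|I|$, the right side is at most $N(H)^2$. Q.E.D.

LEMMA 4. *Let $H=(H^1,\dots,H^r)$ map $\Omega^I$ into $[-1,1]^r$, and let $\Psi$ be a polynomial on $\mathbb R^r$. Let $b$ and $b'$ each have independent coordinates, with laws $\mu_{v_i}$ and $\mu_{v_i'}$ respectively. Then*
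$$|E\Psi(B_b^nH)-E\Psi(B_{b'}^nH)|\le C_\Psi\sum_{i:\,v_i\ne v_i'}\ \sum_{j=1}^rN_i(H^j)^p,$$
*where $C_\Psi$ depends only on $\Psi$ and $r$.*

PROOF. By changing one coordinate at a time, we may assume that only the law of $b_i$ changes. Write $B_b^nH=M+\Delta$, where
$$M=B_b^nE_iH,\qquad\Delta=B_b^n(H-E_iH).$$
The vector $M$ does not depend on $b_i$, while $\Delta$ is a polynomial of degree at most $n$ in $b_i$. The second-order Taylor polynomial of $\Psi$ at $M$, evaluated at the increment $\Delta$, thus has degree at most $2n$ in $b_i$. Its mean is unchanged.

Since $|\Delta|\le2$ and $p\le3$, the remainder is at most a constant times $\sum_j|\Delta^j|^p$. Under either law, Lemma 3 gives $E|\Delta^j|^p\le N_i(H^j)^p$. Q.E.D.

DEFINITION. A *labelled experiment* consists of a finite set $\Theta$ with a prior of full support, a label $\ell:\Theta\to\{-1,1\}$, and probabilities $\Pi_\theta$ on a finite set $Z$. To *extend* it, draw a new parameter $\theta'$, given $\theta$, from a finite set, in such a way that $\theta'$ determines $\theta$. Keep the label, and replace $\Pi_\theta$ by $\Pi'_{\theta'}=\Pi_\theta\otimes R_{\theta'}$, where $R_{\theta'}$ is a probability on a finite set $Y$.

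We use two kinds of extension.

*Polynomial extension of precision $k$.* Take a prime $q>\max(n,|\Theta|)$ with $2n|\Theta|q^{-1/2}\le k^{-p}$. Partition $\mathbb F_q$ into sets indexed by $\Theta$, each of size at least $q/(2|\Theta|)$. Given $\theta$, choose $g$ uniformly among the polynomials of degree at most $n$ with $g(0)$ in the set indexed by $\theta$. Put $\theta'=g$ and $R_{\theta'}=S_g$. The conditional law of $g$ has density at most $2|\Theta|$ with respect to the uniform law. By Lemma 2,
$$E\big(|S_g^nh-\sigma h|^p\mid\theta\big)\le k^{-p}\|h\|_{L_2(\sigma)}^p\quad\text{for all }h.\tag{4}$$

*Chebyshev extension.* Let $I$ be the set of all subsets of $Z^n$. Given $\theta$, choose the $b_A$, $A\in I$, independently with laws $\mu_v$, where $v=\Pi_\theta^n(A)$. Put $\theta'=(\theta,b)$ and $R_{\theta'}=B_b$. By (2), every value of $\theta'$ satisfies
$$\Pi_\theta^n(A)=T(b_A/c)\quad\text{for all }A\subset Z^n.\tag{5}$$

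DEFINITION. A sequence of labelled experiments, indexed by $k$, is *concealing* if it has the following two properties. The index $k$ is suppressed, and $E$ refers to the prior.

(i) There is a constant $K$ such that, for each $k$, some probability $\nu$ on $Z^n$ satisfies
$$(E|\Pi_\theta^nh|^p)^{1/p}\le K\|h\|_{L_2(\nu)}\quad\text{for all }h.$$

(ii) For every $r$ and every continuous $\Psi:[-1,1]^r\to\mathbb R$,
$$\sup_{f:Z^n\to[-1,1]^r}\big|E\,\ell(\theta)\Psi(\Pi_\theta^nf)\big|\to0\qquad(k\to\infty).$$

LEMMA 5. *A concealing sequence remains concealing if its $k$th term receives a polynomial extension of precision $k$, for every $k$. It also remains concealing if every term receives the Chebyshev extension.*

PROOF. For $F$ on $Z^n\times Y^n$ put $H_\theta(y)=\int F(z,y)\,\Pi_\theta^n(dz)$, so that $(\Pi'_{\theta'})^nF=R_{\theta'}^nH_\theta$. Let $F$ be real and let $\rho$ be any probability on $Y^n$. Since $p\ge2$, Minkowski's inequality and (i) give
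$$\big(E\|H_\theta\|_{L_2(\rho)}^p\big)^{1/p}\le K\|F\|_{L_2(\nu\otimes\rho)}.\tag{6}$$

*Polynomial extensions.* By (4), the conditional $L_p$ norm of $S_g^nH_\theta$ given $\theta$ is at most $2\|H_\theta\|_{L_2(\sigma)}$. With (6), this proves (i) with constant $2K$.

If $F$ takes values in $[-1,1]^r$, put $\bar F(z)=\sigma F(z,\cdot)$. By (4), each coordinate of $(\Pi'_{\theta'})^nF-\Pi_\theta^n\bar F$ has $L_p$ norm at most $1/k$. Property (ii) follows from the uniform continuity of $\Psi$.

*Chebyshev extensions.* Lemma 3, (3) and (6), with $\rho=\lambda^I$, prove (i) with constant $K$.

It suffices to prove (ii) for a polynomial $\Psi$. Fix $\tau>0$, and let $F$ take values in $[-1,1]^r$. Define
$$w_{A,j}(z)=N_A(F^j(z,\cdot)),\qquad a_A=\sum_{j=1}^r\|w_{A,j}\|_{L_2(\nu)}^2 .$$
By (3), $\sum_Aa_A\le r$. So $I_0=\{A:a_A>\tau\}$ has at most $r/\tau$ elements. This set does not depend on $\theta$.

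Replace the $b_A$, $A\notin I_0$, by variables $\tilde b_A$ with law $\mu_0$, independent of each other and of everything else. Since $N_A$ is a seminorm, $N_A(H_\theta^j)\le\Pi_\theta^nw_{A,j}$. Apply Lemma 4 conditionally on $\theta$, and then (i). The replacement changes $E\,\ell(\theta)\Psi(B_b^nH_\theta)$ by at most
$$C_\Psi\sum_{A\notin I_0}\sum_jE(\Pi_\theta^nw_{A,j})^p
\le C_\Psi K^p\sum_{A\notin I_0}\sum_j\|w_{A,j}\|_{L_2(\nu)}^p
\le C_\Psi K^pr\,\tau^{1/(2n)}.\tag{7}$$

Now condition on $\tilde b$, which leaves the prior of $\theta$ unchanged. For $\omega\in\Omega^{I_0}$ put
$$f_\omega(z)=\int F(z,\omega,\omega')\,B_{\tilde b}^n(d\omega').$$
The modified expectation, conditionally on $\tilde b$, equals
$$E\,\ell(\theta)\,\Phi\big((\Pi_\theta^nf_\omega)_\omega,\ (\Pi_\theta^n(A))_{A\in I_0}\big),\tag{8}$$
where
$$\Phi(\xi,v)=\int\Psi\Big(\sum_{\omega\in\Omega^{I_0}}B_b^n(\omega)\,\xi_\omega\Big)\prod_{A\in I_0}\mu_{v_A}(db_A).$$

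The function $\Phi$ is continuous on a cube. Once $I_0$ is numbered, $\Phi$ depends only on $\Psi$ and $|I_0|$. Thus only finitely many functions $\Phi$ occur as $k$ and $F$ vary. By (ii) for the original sequence, (8) tends to zero uniformly in $F$ and $\tilde b$.

The upper limit in (ii) for the extended sequence is therefore at most the right side of (7). Let $\tau\to0$. Q.E.D.

The *trivial experiment* has $\Theta=\{-1,1\}$ with the uniform prior, $\ell(\theta)=\theta$, and a one-point sample space.

LEMMA 6. *For every $s\ge1$, one can apply $2s$ extensions to the trivial experiment, polynomial at odd levels and Chebyshev at even levels, so that the result has the following property. For every $f:Z^n\to[-1,1]^s$ there are parameters $\theta,\vartheta$ with opposite labels and*
$$|\Pi_\theta^nf-\Pi_\vartheta^nf|\le1/s.$$

PROOF. The constant sequence of trivial experiments is concealing. Apply Lemma 5 to it $2s$ times, alternating the two extensions.

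Let $\Psi_1,\dots,\Psi_L$ be a continuous partition of unity on $[-1,1]^s$ with supports of diameter at most $1/s$. Choose a term of the resulting sequence for which $|E\ell\,\Psi_j(\Pi_\theta^nf)|<1/L$ for all $j$ and $f$.

Given $f$, some $j$ has $E\Psi_j(\Pi_\theta^nf)\ge1/L$. Both labels must then occur on the set where $\Psi_j(\Pi_\theta^nf)>0$. Q.E.D.

LEMMA 7. *There is an $L_1$-estimable countable family $\mathscr M_n$ of finitely supported measures on a countable set for which*
$$U_1=\dots=U_n\ne U_{n+1}=U .$$

PROOF. For each $s$ take the tower of extensions from Lemma 6, and let $\Theta^s$ be its final parameter set. A point $\theta\in\Theta^s$ determines a parameter $\theta_t$ at each level $t\le2s$. This in turn determines the measure $R_{t,\theta}$ added at that level, on a finite set $Y_{s,t}$. Write $\Pi_{t,\theta}=\bigotimes_{i\le t}R_{i,\theta}$.

Let $\mathscr X$ be the disjoint union of all the $Y_{s,t}$ and all the $\Theta^s$. The family $\mathscr M_n$ consists of the measures
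$$P_\theta=\sum_{t=1}^{2s}2^{-t}R_{t,\theta}+4^{-s}\delta_\theta\qquad(s\ge1,\ \theta\in\Theta^s).$$
The indicator of the single measure $P_\theta$ is the function $P\mapsto4^sP(\{\theta\})$. Membership in any $C_m$ is therefore unaffected by changing a function at finitely many measures.

*Proof that $U_n=U_1$.* Fix $A\subset\mathscr X^n$ and an odd $t$. Apart from finitely many measures, we have $2s>t$. Then $P_\theta^n(A)$ is within $n2^{-t}$ of
$$\sum_{i\in\{1,\dots,t\}^n}2^{-(i_1+\dots+i_n)}\,(R_{i_1,\theta}\otimes\dots\otimes R_{i_n,\theta})(A).\tag{9}$$

The probability in the term indexed by $i$ equals $\Pi_{t,\theta}^n(A_{s,i})$. Here $A_{s,i}$ is the event that the point formed by taking component $i_j$ of the $j$th observation, for $j=1,\dots,n$, belongs to $A$.

Level $t+1$ is a Chebyshev extension, so points of $Y_{s,t+1}$ have a coordinate indexed by $A_{s,i}$. Let $h_i:\mathscr X\to[-1,1]$ equal that coordinate on each $Y_{s,t+1}$, and zero elsewhere. By (5),
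$$\Pi_{t,\theta}^n(A_{s,i})=T(2^{t+1}P_\theta h_i/c).$$
So (9) is a polynomial in the finitely many means $P_\theta h_i$, with coefficients independent of $s$. Letting $t\to\infty$ shows that $P\mapsto P^n(A)$ belongs to $C_1$.

*Proof that $U_{n+1}=U$.* Again fix an odd $t$. Let $D$ be the set of $(n+1)$-tuples that lie in a single plane $Y_{s,t}$ and have distinct abscissae. For $\theta\in\Theta^s$ with $2s>t$, and $q$ the prime used at level $t$,
$$P_\theta^{n+1}(D)=\beta_s:=2^{-t(n+1)}\prod_{j=1}^n(1-j/q).$$
Since $q\ge n+1$, the numbers $\beta_s$ are bounded below by some $\beta>0$ depending only on $n$ and $t$.

On $D$, interpolation recovers $(s,\theta_t)$ almost surely. Every bounded function $\psi(s,\theta_t)$ therefore equals $P_\theta^{n+1}f$ for a bounded $f$. Take $f=\psi/\beta_s$ at the interpolated value on $D$, and $f=0$ elsewhere.

Two measures with the same $(s,\theta_t)$ are within $2^{1-t}$ in $L_1$. Letting $t\to\infty$, we see that $C_{n+1}$ contains every bounded $L_1$-uniformly continuous function. This includes every $P\mapsto P^m(A)$, so $U_{n+1}=U$. Taking $t=1$ also shows that $\ell\in C_{n+1}$.

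*Proof of estimability.* Divide the sample into blocks of size $n+1$. If $2s>t$, each block falls in $D$ with probability at least $\beta$, and such a block locates $P_\theta$ within $2^{1-t}$. If $2s<t$, each observation equals $\theta$ with probability at least $2^{-t}$, and such an observation identifies $P_\theta$. Let $t$ increase sufficiently slowly with the sample size. This gives a uniformly consistent estimate.

*Proof that $U_n\ne U_{n+1}$.* Let $f:\mathscr X^n\to[-1,1]^r$ and $s\ge r$. Remove the atom at $\theta$ from $P_\theta$ and renormalize. The result is obtained from $\Pi_{2s,\theta}$ by selecting one component at random, with probabilities independent of $\theta$. Hence there is a $[-1,1]^r$-valued kernel $f_s$ with
$$|P_\theta^nf-\Pi_{2s,\theta}^nf_s|\le2n4^{-s}\qquad(\theta\in\Theta^s).$$
By Lemma 6, some $\theta,\vartheta\in\Theta^s$ have opposite labels and
$$|P_\theta^nf-P_\vartheta^nf|\le s^{-1}+4n4^{-s}.$$
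Since $s$ is arbitrarily large, $\ell\notin C_n$. Q.E.D.

It remains to combine the families $\mathscr M_n$.

THEOREM 3. *Let $J$ be any set of positive integers. There is a countable family $\mathscr M$ of finitely supported probability measures on a countable set such that $\mathscr M$ is $L_1$-estimable and*
$$U_n\ne U_{n+1}\iff n\in J .$$

PROOF. Place the families $\mathscr M_n$, $n\in J$, on disjoint sets $\mathscr X_n$, and add a point $*$. Put
$$\mathscr M_n'=\{(1-2^{-n})\delta_*+2^{-n}P:P\in\mathscr M_n\},\qquad
\mathscr M=\{\delta_*\}\cup\bigcup_{n\in J}\mathscr M_n'.$$

The map $P\mapsto P'$ from $\mathscr M_n$ onto $\mathscr M_n'$ is an isomorphism for every $U_m$. Indeed, $(P')^mf$ is a linear combination of a constant and means of degree at most $m$ under $P$. Conversely, $P^m(A)=2^{nm}(P')^m(A)$ for $A\subset\mathscr X_n^m$. A jump of a subfamily is a jump of the whole family, so $J\subset J(\mathscr M)$.

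Let $m\notin J$, fix a set $A$ of $(m+1)$-tuples, and put $\phi(Q)=Q^{m+1}(A)-\delta_*^{m+1}(A)$. By Lemma 7, the restriction of $\phi$ to each $\mathscr M_n'$ is $U_m$-uniformly continuous. The indicator of $\mathscr M_n'$ is $Q\mapsto2^nQ(\mathscr X_n)$, which belongs to $C_1$. Hence $\phi1_{\mathscr M_n'}\in C_m$. This function is bounded by $(m+1)2^{-n}$, so
$$\phi=\sum_{n\in J}\phi1_{\mathscr M_n'}$$
converges uniformly. Thus $\phi\in C_m$ and $m\notin J(\mathscr M)$.

Finally, estimate $Q$ by $\delta_*$ if all observations equal $*$. Otherwise the observations different from $*$ identify $n$ and form a sample from a member of $\mathscr M_n$. Apply the estimate of Lemma 7 to them and map it into $\mathscr M_n'$. This is uniformly consistent on each $\mathscr M_n'$, and its $L_1$ error there never exceeds $2^{1-n}$. It is therefore uniformly consistent on $\mathscr M$. Q.E.D.

REMARK. Lemma 7 shows that no finite number of consecutive equalities $U_1=U_2=\dots=U_n$ forces $U_1=U$. The parameter $\ell$ that is missed takes only two values, and it is exactly the mean of a bounded U-statistic of degree $n+1$. By Theorem 1, an example with $n\ge2$ cannot be convex. A totally bounded family is uniformly dominated and so has no jumps. Theorem 3 shows that $L_1$-estimability alone places no restriction on them.

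## REFERENCES

A. Bonami [**1970**], *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier **20**, 335–402.

S. D'Alessandro and P. Hájek [**2014**], *Polynomial algebras and smooth functions in Banach spaces*, J. Funct. Anal. **266**, 1627–1646.

S. D'Alessandro, P. Hájek and M. Johanis [**2015**], *Corrigendum to the paper "Polynomial algebras on classical Banach spaces"*, Israel J. Math. **207**.

N. Dunford and J. T. Schwartz [**1958**], *Linear operators*, Part I, Interscience, New York.

M. Ermakov [**2014**], *On consistent hypothesis testing*, arXiv:1403.6296.

A. Frieze and R. Kannan [**1999**], *Quick approximation to matrices and applications*, Combinatorica **19**, 175–220.

P. Hájek [**1998**], *Polynomial algebras on classical Banach spaces*, Israel J. Math. **106**, 209–220.

W. Hoeffding and J. Wolfowitz [**1958**], *Distinguishability of sets of distributions*, Ann. Math. Statist. **29**, 700–718.

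A. K. H. Kim and R. J. Samworth [**2016**], *Global rates of convergence in log-concave density estimation*, Ann. Statist. **44**, 2756–2779.

L. Le Cam and L. Schwartz [**1960**], *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist. **31**, 140–150.

O. Lepski, A. Nemirovski and V. Spokoiny [**1999**], *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113**, 221–253.

E. Mossel, R. O'Donnell and K. Oleszkiewicz [**2010**], *Noise stability of functions with low influences: invariance and optimality*, Ann. of Math. **171**, 295–341.

H. P. Rosenthal [**1970**], *On relatively disjoint families of measures, with some applications to Banach space theory*, Studia Math. **37**, 13–36.

A. Shamir [**1979**], *How to share a secret*, Comm. ACM **22**, 612–613.

Y. G. Yatracos [**1985**], *On the existence of uniformly consistent estimates*, Proc. Amer. Math. Soc. **94**, 479–486.
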